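\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Lcos}{\mathcal{L}_{\mathrm{cos}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Feature Normalization Keeps Non-contrastive Representations\\ High-dimensional for All Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-contrastive methods such as SimSiam learn from positive pairs alone, so it is not evident why their representations do not collapse.
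Bao \cite{Bao} argued that the cosine loss prevents complete collapse of a linear model under any weight decay.
That argument uses an approximate high-dimensional dynamics, and it assumes that the projection head stays symmetric and commutes with the feature covariance.
We analyze the exact gradient flow of the same model, in finite dimension and without these assumptions.
The parameters themselves always decay to zero, so non-collapse has to be stated for the normalized features.
We prove that, from the standard Gaussian initialization and with exponentially high probability, the normalized features have effective dimension proportional to the width $h$ at \emph{every} time.
Moreover, the time-averaged loss approaches its global minimum up to a relative error $O(1/h)$.
Both bounds are of optimal order and are uniform in the weight decay and the augmentation strength.
For symmetric commuting initializations, we also prove that the rescaled flow converges, and we identify the limiting spectrum by a water-filling rule.
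\end{abstract}

\section{Introduction}

Non-contrastive learning trains an encoder so that two augmented views of one input predict each other.
BYOL \cite{Grill} and SimSiam \cite{ChenHe} do this without negative examples, although a constant representation would minimize their loss.
Tian, Chen, and Ganguli \cite{Tian} studied a two-layer linear model with the L2 loss and found that non-trivial equilibria exist only when the weight decay $\rho$ is small.
Implementations, however, normalize the features before comparing them.
Bao \cite{Bao} therefore studied the cosine loss, derived a sixth-order equation for the eigenvalues of the projection head, and argued that a stable nonzero equilibrium appears for every $\rho$.

Three questions remain after that work.
The first is whether its conclusion holds for the actual flow.
The derivation assumes symmetry and commutativity along the whole trajectory, and both fail at a random initial point.
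It also needs the width $h$ to grow like $e^{\rho t}$, and it treats three evolving quantities as fixed parameters.
The second question is how many dimensions survive, since avoiding complete collapse guarantees only one.
The third is whether the flow lowers the loss at all, which is not automatic under gradient stopping.

We answer these questions for the exact flow.
Scale invariance first forces a correction: both layers decay exactly like $e^{-\rho t}$, so there is no nonzero equilibrium when $\rho>0$ (\S\ref{sec:dynamics}).
The object to study is the normalized feature $z=\Phi x/|\Phi x|$, where $\Phi\in\Rbb^{h\times d}$ is the encoder.
Our main result, Theorem~\ref{thm:main}, applies to the Gaussian initialization of \cite{Bao} whenever $d\ge\alpha h$.
It shows that, with probability at least $1-Ce^{-h/C}$,
\[
 \sup_{t\ge0}\big\|\E[zz^\top]\big\|\le\frac Ch,
 \qquad
 \frac1T\int_0^T\big(1+(1+\sigma^2)\Lcos\big)\,d\tau\le\frac CT+\frac Ch\quad\text{for all }T>0 .
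\]
Here $\sigma^2$ is the augmentation variance, the integrand is nonnegative for all parameters, and $\tau$ is an explicit reparametrization of time.
The constant $C$ depends only on $\alpha$.
If the initial point satisfies the symmetry and commutativity conditions of \cite{Bao}, together with the size conditions that the Gaussian initialization meets, then the rescaled flow converges and we determine its limit (Theorem~\ref{thm:water}).
In contrast, strong weight decay under the L2 loss leaves the normalized features near their initial state (\S\ref{sec:l2}).

The difficulty is a circularity.
Feature norms concentrate only while no small set of directions dominates, and this is the property we want to prove.
We resolve it by constructing a region that the exact flow enters and never leaves (\S\ref{sec:trap}).
The construction rests on a Riccati inequality for a truncated alignment between the two layers, and on an invariance property of the numerical range of the head.

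\section{Related work}

Most analyses of non-contrastive dynamics use the L2 loss.
After \cite{Tian}, Tang et al.\ \cite{Tang} showed that an optimal predictor conserves the feature covariance when there is no weight decay.
Ponce et al.\ \cite{Ponce} studied the equilibria of linear models on general data and their local stability.
Arbel, Terver, and Ponce \cite{Arbel} proved convergence when the predictor is an optimal ridge regressor; the collapsed state is stable in that model.
They also proposed the trace of the optimal predictor as an objective.
The trace of the trained head serves as an approximate Lyapunov function below.

For the cosine loss, the closest work is \cite{Bao}, from which we take the model and the idea of using concentration of feature norms.
Halvagal, Laborieux, and Zenke \cite{Halvagal} studied representation dynamics with a closed-form predictor and found that nonzero eigenvalues move towards one another.
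Theorem~\ref{thm:water} proves a statement of this kind for a trained head.
Chaudhry \cite{Chaudhry} studied local instability of collapsed states, and Draganov et al.\ \cite{Draganov} studied the effect of embedding norms on training speed.
We know of no earlier all-time bound on the effective dimension or the loss for the exact cosine-loss flow with a trained, randomly initialized head.

Several ingredients come from elsewhere.
For scale-invariant losses, weight decay is equivalent to an exponentially growing learning rate \cite{LiArora}.
The imbalance of adjacent linear layers is conserved without weight decay \cite{Du} and decays exponentially with it \cite{Tian}; its link to representation rank is also used in \cite{Demirel}.
Proposition~\ref{prop:scale} applies these known facts.
The Lyapunov function for Theorem~\ref{thm:water} is the Bregman divergence used for contractive games in \cite{MS}.

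\section{Model and loss functions}

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\fro{\cdot}$ for the Frobenius norm.
The bracket $\ip\cdot\cdot$ is the Euclidean or Frobenius inner product.
A symmetric matrix is split into its positive and negative parts as $A=A_+-A_-$, with $A_\pm\succeq0$.
Constants $C$ may change from line to line.

\paragraph{Model.}
An anchor $x_0\sim\mathcal N(0,I_d)$ gives two conditionally independent views $x,x'\sim\mathcal N(x_0,\sigma^2I_d)$.
Their correlation is
\[
 r=1/(1+\sigma^2).
\]
The encoder is $\Phi\in\Rbb^{h\times d}$ and the projection head is $W\in\Rbb^{h\times h}$.
Put $\Psi=W\Phi$ and $F=\Phi\Phi^\top$.
The normalized features are $z(x)=\Phi x/|\Phi x|$ and $\omega(x)=\Psi x/|\Psi x|$.

\paragraph{Loss functions.}
Let $\mathrm{SG}$ denote the stop-gradient operator. The two losses are
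\[
 \Lcos=-\E\ip{\omega(x)}{\mathrm{SG}(z(x'))},\qquad
 \mathcal L_{\mathrm{sq}}=\tfrac12\E|\Psi x-\mathrm{SG}(\Phi x')|^2 .
\]
Each is trained with the penalty $\frac\rho2(\fro\Phi^2+\fro W^2)$, where $\rho\ge0$.
The cosine loss ignores the scale of the views, so when we use it we take $x,x'$ to be standard Gaussian with correlation $r$.
We measure progress by
\[
 \Gap=1+\Lcos/r .
\]
This quantity is always nonnegative (Remark~\ref{rem:optimal}), and it equals $1$ when prediction and target are uncorrelated.

\section{Non-contrastive dynamics in finite dimension}\label{sec:dynamics}

Proofs for this section and the next are in \S\ref{sec:proofs}.
The gradient flow of the cosine loss is
\begin{equation}\label{eq:flow}
 \dot\Phi=W^\top G-\rho\Phi,\qquad \dot W=G\Phi^\top-\rho W,\qquad
 G=\E\left[\frac{(I-\omega(x)\omega(x)^\top)\,z(x')\,x^\top}{|\Psi x|}\right].
\end{equation}
We consider it on the open set $\mathcal U=\{\operatorname{rank}\Psi\ge3\}$.
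Define the \emph{effective time}
\[
 \tau=\frac rh\int_0^te^{2\rho u}\,du ,
\]
which equals $r(e^{2\rho t}-1)/(2\rho h)$ when $\rho>0$.

\begin{proposition}\label{prop:scale}
The vector field \eqref{eq:flow} is locally Lipschitz on $\mathcal U$, and $\ip G\Psi=0$.
The rescaled parameters $\bar\Phi=e^{\rho t}\Phi$ and $\bar W=e^{\rho t}W$ solve
\begin{equation}\label{eq:rescaled}
 \frac{d\bar\Phi}{d\tau}=\frac hr\,\bar W^\top\bar G,\qquad \frac{d\bar W}{d\tau}=\frac hr\,\bar G\bar\Phi^\top,
\end{equation}
where $\bar G$ is $G$ evaluated at $(\bar\Phi,\bar W)$.
The quantities $\fro{\bar\Phi}$, $\fro{\bar W}$, and $\Delta=\bar W^\top\bar W-\bar\Phi\bar\Phi^\top$ are constant in time.
In particular, \eqref{eq:flow} has no equilibrium in $\mathcal U$ when $\rho>0$.
\end{proposition}

Thus weight decay only changes the speed at which the normalized features move.
Also, the imbalance $W^\top W-F$ shrinks at exactly the same rate as $\tr F$.
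Relative to its own scale, the flow never approaches the parabola $F=W^2$ used in \cite{Bao}, unless $\Delta=0$.
This is why our conditions on the initial point involve $\Delta$.

\begin{definition}[Admissible initialization]
Let $K\ge1$. An initial point is \emph{$K$-admissible} if
\begin{gather*}
 \|W\|,\|\Phi\|\le K,\qquad \fro\Psi^2\ge h/K,\qquad \ip\Psi\Phi\ge-K\sqrt h,\\
 \fro{\Delta_-}^2\ge h/K,\qquad \fro{\Delta_+}\le5\fro{\Delta_-}.
\end{gather*}
\end{definition}

These conditions concern time zero only, and the initialization of \cite{Bao} satisfies them.

\begin{lemma}\label{lem:init}
Let $\alpha>0$ and $d\ge\alpha h$.
Let the entries of $\sqrt d\,\Phi(0)$ and $\sqrt h\,W(0)$ be independent standard normal variables.
Then the initial point is $K$-admissible with probability at least $1-Ce^{-h/C}$, where $K=\max\{12,1+2/\sqrt\alpha\}$ and $C=C(\alpha)$.
\end{lemma}

Next we evaluate $G$. Put
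\[
 n=\fro\Phi^2,\quad p=\fro\Psi^2,\quad m=\ip\Psi\Phi,\quad
 \lambda=\frac mp,\quad \kappa=\frac m{\sqrt{np}},\quad R=\Phi-\lambda\Psi .
\]
Then $R$ is the component of $\Phi$ orthogonal to $\Psi$, and $\fro R^2=n(1-\kappa^2)$.

\begin{lemma}\label{lem:grad}
There are absolute constants $\eta_0,C>0$ with the following property.
If $\eta=\max\{\|\Phi\|/\sqrt n,\ \|\Psi\|/\sqrt p\}\le\eta_0$, then for every $r\in(0,1]$,
\[
 G=\frac r{\sqrt{np}}(R+\Xi)\quad\text{with}\quad\fro\Xi\le C\sqrt n\,\eta^2,
 \qquad\text{and}\qquad |\Gap-(1-\kappa)|\le C\eta^2 .
\]
Moreover, $\|\E[zz^\top]\|\le C\eta^2$ and $\|\E[\omega\omega^\top]\|\le C\eta^2$.
\end{lemma}

\begin{remark}[The sixth-order term]
The approximation in \cite{Bao} amounts to replacing $\Xi$ by $-2\Psi\Phi^\top\Psi/p$, and this term produces the sixth power.
Its Frobenius norm is at most $2\sqrt n\,\eta^2$, so it lies within the error of Lemma~\ref{lem:grad}.
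Unlike $\Xi$, it is in general not orthogonal to $\Psi$.
Keeping it alone therefore breaks the identity $\ip G\Psi=0$.
\end{remark}

From now on we work with the rescaled parameters, and we drop the bars except in the two theorems.
We change time once more by $ds/d\tau=h/\sqrt{np}$, and a prime on a parameter denotes $d/ds$.
The exact flow becomes
\begin{equation}\label{eq:s}
 W'=(I-\lambda W)F+\Xi\Phi^\top,\qquad
 \Phi'=W^\top(I-\lambda W)\Phi+W^\top\Xi,\qquad F=W^\top W-\Delta .
\end{equation}

\section{Analysis of non-contrastive dynamics}

\subsection{Trapping region of dynamics}\label{sec:trap}

In \eqref{eq:s}, a large singular value of $W$ may grow until it is about $1/\lambda$.
We therefore need a positive lower bound on $\lambda$.
This is delicate, because $\lambda$ starts near zero and large singular values can make it smaller.
We track instead a version of the alignment $m=\tr(WF)$ in which the large eigenvalues of $F$ are truncated.
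For $\eps>0$, let
\[
 Q=(I+\eps F)^{-1},\qquad \Gamma=FQ,\qquad V=\tr(W\Gamma),\qquad p_\eps=\tr(W^\top W\Gamma).
\]

\begin{lemma}[Riccati inequality]\label{lem:riccati}
Suppose $\Psi\ne0$, $\fro{\Delta_+}\le5\fro{\Delta_-}$, and $\eps\|\Delta\|\le1/250$.
Let $\mathcal DV$ be the derivative of $V$ along the vector field \eqref{eq:s} with $\Xi$ set to zero. Then
\[
 \mathcal DV\ge\frac14\fro{\Delta_-}^2-\frac{V^2}{\eps p_\eps}.
\]
\end{lemma}

The lemma needs no bound on $\|W\|$ and no sign condition on $\lambda$, which is what breaks the circularity.
It drives $V$ up to order $h$.
Separately, the numerical range of $W$ cannot leave a half-strip around the positive real axis while $\lambda$ is bounded below by a positive constant.
Hence $W$ acts almost as a positive matrix on the large eigenvectors of $F$.
Together, the two facts bound $\lambda$ below and $\|W\|$ above.

\begin{proposition}\label{prop:trap}
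For every $K\ge1$ there are $M,\gamma,h_0>0$ with the following property.
If $h\ge h_0$ and the initial point is $K$-admissible, then the solution of \eqref{eq:s} exists for all $s\ge0$, and
\[
 \|W\|\le M\ \text{ and }\ p\ge\gamma h\quad\text{for }s\ge0,\qquad\qquad \lambda\ge1/M\quad\text{for }s\ge1 .
\]
\end{proposition}

\subsection{Cosine-loss dynamics stays high-dimensional and nearly minimizes the loss}

\begin{theorem}\label{thm:main}
For every $K\ge1$ there is $C=C(K)$ with the following property.
Let $h\ge C$, $\sigma\ge0$, and $\rho\ge0$, and let the initial point be $K$-admissible.
Then \eqref{eq:flow} has a unique solution for all $t\ge0$, and:
\begin{enumerate}
\item[(i)] At every time, $\|\bar W\|,\|\bar\Phi\|\le C$ and
\[
 \E[zz^\top]\preceq\frac ChI,\qquad \E[\omega\omega^\top]\preceq\frac ChI .
\]
\item[(ii)] At every effective time $\tau\ge C$, we have $\Lcos\le-r/C$.
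\item[(iii)] For all $0\le\tau_1<\tau_2$,
\[
 \int_{\tau_1}^{\tau_2}\Big(\Gap-\frac Ch\Big)_+d\tau\le C\Big(1+\frac{\tau_2-\tau_1}{h^2}\Big).
\]
\end{enumerate}
For the Gaussian initialization with $d\ge\alpha h$, these conclusions hold simultaneously for all $\sigma$ and $\rho$ with probability at least $1-Ce^{-h/C}$, where $C=C(\alpha)$.
\end{theorem}

By (i), no subspace of dimension $k$ ever carries more than a fraction $Ck/h$ of the feature variance.
In particular, the features of two independent inputs have mean squared cosine at most $C/h$.

By (iii), for $\theta\ge2C/h$, the inequality $\Gap>\theta$ holds for a total effective time at most $4C/\theta$ in any window of length $h^2$.
For $\rho>0$ and $\theta$ above a sufficiently large multiple of $1/h$, the gap first falls below $\theta$ by time
\[
 t=\frac1{2\rho}\log\Big(1+O\Big(\frac{\rho(1+\sigma^2)h}\theta\Big)\Big).
\]

\begin{remark}[Optimality]\label{rem:optimal}
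Part (i) is optimal up to $C$, because $\tr\E[zz^\top]=1$.
The term $C/h$ in (iii) is also of optimal order when $\sigma>0$.
Indeed, all parameters satisfy
\[
 \Gap\ge(1-r^2)(1-\mu_h),\qquad \mu_h=\frac{(\E|g|)^2}h=1-\frac1{2h}+O(h^{-2}),\quad g\sim\mathcal N(0,I_h).
\]
\end{remark}

\subsection{Commuting dynamics converges to a water-filling equilibrium}

We now add the symmetry and commutativity conditions of \cite{Bao}, at time zero only.
An admissible example, with high probability, is $F(0)=I$ with a symmetric Gaussian $W(0)$ whose entries have variance $1/h$.
This follows from the computation that proves Lemma~\ref{lem:init}.

\begin{theorem}\label{thm:water}
Let the initial point be $K$-admissible, with $W(0)$ symmetric and commuting with $F(0)$.
Let $h\ge C=C(K,\sigma)$.
Then $\bar W$ and $\bar\Phi\bar\Phi^\top$ stay diagonal in a fixed orthonormal basis, with entries $w_j$ and $f_j$.
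The pair $(\bar\Phi,\bar W)$ converges to an equilibrium of \eqref{eq:rescaled} that does not depend on $\rho$ and has $\Gap\le C/h$.

To describe the limit $(w_j^*,f_j^*)$, put
\[
 \delta_j=w_j(0)^2-f_j(0),\qquad
 \mathcal A=\Big\{j: f_j(0)>0,\ w_j(0)>-\sqrt{f_j(0)}\Big\}.
\]
There is a unique $c>0$ with $\sum_{j\in\mathcal A}(c^2-\delta_j)_+=\fro{\Phi(0)}^2$, and
\[
 \big|f_j^*-(c^2-\delta_j)_+\big|\le\frac Ch\quad(j\in\mathcal A),\qquad\qquad f_j^*=0\quad(j\notin\mathcal A).
\]
Whenever $f_j^*>0$, we have $|w_j^*-c|\le C/h$.
\end{theorem}

The surviving eigenvalues of the head thus settle near one positive value.
After rescaling, this is the rigorous counterpart of the nonzero equilibrium predicted in \cite{Bao}.
Two features differ from that prediction: no eigenvalue diverges to $-\infty$, and the limit retains the initial imbalance.

\subsection{L2-loss dynamics stalls under strong weight decay}\label{sec:l2}

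Under strong weight decay the parameters tend to zero for both losses, so the comparison must be made after normalization.

\begin{proposition}\label{prop:l2}
Run the gradient flow of $\mathcal L_{\mathrm{sq}}$ from a $K$-admissible point.
There is $C=C(K)$ such that, if $h\ge C$ and $\rho\ge C/r$, then
\[
 \sup_{t\ge0}|\Gap(t)-\Gap(0)|\le\frac C{r\rho}+\frac Ch .
\]
\end{proposition}

For the Gaussian initialization, $\Gap(0)\to1$ in probability as $h\to\infty$.
So when $r\rho$ is large, the L2 flow keeps the gap near $1$ forever.
The cosine flow brings its long-run average down to $O(1/h)$ for the same $\rho$.

\section{Conclusion and limitations}

In the linear SimSiam model with the cosine loss, weight decay only reparametrizes time.
From a random initial point, the normalized features occupy order $h$ dimensions at all times, and the loss is nearly minimal on average.

Without commutativity we have not proved that the trajectory converges, and Theorem~\ref{thm:main} allows rare excursions of the loss.
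Our constants, including the required width, are large and have not been optimized.
Exactly balanced initial points ($\Delta=0$) are not covered.
Finally, we treat isotropic Gaussian data and gradient flow.
Finite step sizes and minibatch noise break the conservation laws of Proposition~\ref{prop:scale}, so the theorems do not describe the SGD experiments in \cite{Bao}.

\appendix

\section{Technical lemmas}

\subsection{Gaussian quadratic forms}

We use three standard facts \cite{Janson,Vershynin}.
\begin{itemize}
\item \emph{Hypercontractivity.} A polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)\|P\|_{L^2}$ for $q\ge2$.
\item \emph{Noise operator.} The operator $(T_r\varphi)(x)=\E[\varphi(x')\mid x]$ is self-adjoint on Gaussian $L^2$. It multiplies the Hermite component of degree $k$ by $r^k$.
\item \emph{Concentration.} An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2L^2)}$. Also, a standard Gaussian $h\times d$ matrix has expected spectral norm at most $\sqrt h+\sqrt d$.
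\end{itemize}

\begin{lemma}\label{lem:taylor}
Let $X=(X_1,\dots,X_k)$, with $2\le k\le4$, be quadratic forms in a centered Gaussian vector.
Suppose that $|\E X_i|\le L$ and $\operatorname{Var}X_i\le L^2\eta^2$, and that $X_1,X_2$ are positive semidefinite with mean $1$.
Let $\Theta(X)=X_1^{-a}X_2^{-b}\prod_{i\ge3}X_i$, where $a,b\in[0,3]$.
If $\eta\le\eta_0(L)$, then, with $C=C(L)$,
\[
 \|\Theta(X)-\Theta(\E X)\|_{L^4}\le C\eta,\qquad
 \|\Theta(X)-\Theta(\E X)-\nabla\Theta(\E X)\cdot(X-\E X)\|_{L^2}\le C\eta^2 .
\]
In particular, $|\E\Theta(X)-\Theta(\E X)|\le C\eta^2$.
\end{lemma}

\begin{proof}
Write $X_1=\sum_i\beta_ig_i^2$ with independent standard normal $g_i$.
Then $\sum_i\beta_i=1$ and $0\le\beta_i\le L\eta$.
Take $q=160$ and $L\eta\le1/(4q)$.
Concavity of the logarithm gives $\prod_i(1+2y\beta_i)\ge(1+y/(2q))^{4q}$ for $y\ge0$. Hence
\[
 \E X_1^{-q}=\frac1{(q-1)!}\int_0^\infty y^{q-1}\prod_i(1+2y\beta_i)^{-1/2}\,dy\le C .
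\]
The same bound holds for $X_2$.
On the segment from $\E X$ to $X$, the first and second derivatives of $\Theta$ are at most
$C(1+X_1^{-5})(1+X_2^{-5})\prod_{i\ge3}(1+|X_i|)$.
This random variable is bounded in $L^8$ by H\"older's inequality and hypercontractivity.
Hypercontractivity also gives $\|X-\E X\|_{L^8}\le C\eta$.
Taylor's formula and H\"older's inequality give both estimates.
\end{proof}

The next lemma is needed only for Theorem~\ref{thm:water}.
For $w\in\Rbb^h$ and $f\in[0,\infty)^h$, put $n=\sum_i f_i$, $p=\sum_i w_i^2f_i$, and $\lambda=\sum_i w_if_i/p$.
Let $(x_i,x_i')$ be independent standard Gaussian pairs with correlation $r$, and set
\[
 X_1=\frac1p\sum_iw_i^2f_ix_i^2,\qquad X_2=\frac1n\sum_if_i(x_i')^2,\qquad X_3=\frac1{\sqrt{np}}\sum_iw_if_ix_ix_i' .
\]
Define $\xi_j=\xi_j(w,f)$ by
\begin{equation}\label{eq:xi}
 r(1-\lambda w_j+\xi_j)=\E\big[x_jx_j'X_1^{-1/2}X_2^{-1/2}\big]-w_j\sqrt{n/p}\;\E\big[x_j^2X_1^{-3/2}X_2^{-1/2}X_3\big].
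\end{equation}

\begin{lemma}\label{lem:xi}
Consider the domain where $|w_i|,f_i\le L$ for all $i$ and $n,p\ge h/L$.
For $h\ge C=C(L,r)$, we have $|\xi_j|\le C/h$ on this domain.
Along any $C^1$ curve in the domain, $|\dot\xi_j|\le(C/h)\max_i(|\dot w_i|+|\dot f_i|)$.
\end{lemma}

\begin{proof}
If each $X_i$ is replaced by its mean, the right side of \eqref{eq:xi} becomes $r(1-\lambda w_j)$.
So $r\xi_j$ is a combination of two terms of the form
\[
 \E\big[Y(\Theta(X)-\Theta(\E X))\big],\qquad Y\in\{x_jx_j',\,x_j^2\},
\]
with the bounded coefficients $1$ and $-w_j\sqrt{n/p}$.
Each $X_i$ is a sum over independent pairs with coefficients $O(1/h)$.
Thus $\operatorname{Var}X_i=O(1/h)$ and $\operatorname{Cov}(Y,X_i)=O(1/h)$.
By Lemma~\ref{lem:taylor}, each term is $O(1/h)$.

Now normalize the velocity so that $\max_i(|\dot w_i|+|\dot f_i|)=1$.
The two coefficients have bounded derivatives, and each $\dot X_i$ again has coefficients $O(1/h)$.
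The derivative of the displayed term is
\[
 \sum_i\E\big[Y\big(\partial_i\Theta(X)\dot X_i-\partial_i\Theta(\E X)\,\E\dot X_i\big)\big].
\]
Exchanging derivative and expectation is justified by the uniform $L^2$ bounds from Lemma~\ref{lem:taylor}.
Each summand has the previous form in the variables $(X,\dot X_i)$, so it is $O(1/h)$.
\end{proof}

\subsection{Matrix inequalities}

Let $e_1,\dots,e_h$ be an orthonormal eigenbasis of $F$, with eigenvalues $f_j$. We use the notation
\begin{equation}\label{eq:basis}
 g_j=\frac{f_j}{1+\eps f_j},\qquad a_j=|We_j|,\qquad \delta_j=e_j^\top\Delta e_j .
\end{equation}
Then $a_j^2=f_j+\delta_j$, $f_j-g_j=\eps f_jg_j$, and $p_\eps=\sum_jg_ja_j^2$.
The next lemma is a variant of the usual comparison between trace distance and fidelity.

\begin{lemma}\label{lem:p}
Along a trajectory from a $K$-admissible point, $\|\Delta\|\le K^2$ and $h/K^3\le n\le K^2h$.
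If $\eps K^2\le1$, then
\[
 p\ge p_\eps\ge\gamma h,\qquad |\lambda|\le\Lambda,\qquad\text{where }\gamma=\frac1{8K^6},\quad \Lambda=\frac K{\sqrt\gamma}.
\]
\end{lemma}

\begin{proof}
The bounds on $\Delta$ and $n$ hold initially, and both quantities are conserved.
Let $\Pi$ be the orthogonal projection onto the range of $\Delta_+$.
We have $\sum_j|\delta_j|\le\tr(\Delta_++\Delta_-)=\tr((2\Pi-I)\Delta)$. Therefore
\[
 \sum_j\min(f_j,a_j^2)\ge\tfrac12\big(\fro\Phi^2+\fro W^2-\tr((2\Pi-I)\Delta)\big).
\]
The right side is conserved, and it equals $\fro{W(I-\Pi)}^2+\fro{\Pi\Phi}^2$.
At time zero, $\fro\Psi\le K\fro{W(I-\Pi)}+K\fro{\Pi\Phi}$, so this quantity is at least $h/(2K^3)$.
By Cauchy--Schwarz,
\[
 \frac{h^2}{4K^6}\le\Big(\sum_j\sqrt{f_j}\,a_j\Big)^2\le p_\eps\sum_j(1+\eps f_j)\le2hp_\eps .
\]
Finally, $g_j\le f_j$ gives $p_\eps\le p$, and $|\lambda|\le\sqrt{n/p}$.
\end{proof}

\begin{lemma}\label{lem:range}
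Let $A$ be a complex square matrix with $A+A^*\preceq2\nu I$, where $\nu>0$ and $\nu^2\ge\|\Delta\|$.
If $y$ is a unit vector with $(A+A^*)y=2\nu y$, then
\[
 \operatorname{Re}\,y^*A(A^*A-\Delta)y\ge\nu(\nu^2-\|\Delta\|).
\]
\end{lemma}

\begin{proof}
Let $q=A^*y$. Then $Ay=2\nu y-q$ and $|q|\ge\operatorname{Re}y^*q=\nu$. Hence
\[
 \operatorname{Re}\,y^*AA^*Ay=\operatorname{Re}\,q^*A^*(2\nu y-q)=2\nu|q|^2-\operatorname{Re}\,q^*A^*q\ge\nu|q|^2 .
\]
The expression in the lemma is therefore at least $|q|(\nu|q|-\|\Delta\|)\ge\nu(\nu^2-\|\Delta\|)$.
\end{proof}

\begin{lemma}\label{lem:static}
Let $\nu\ge1$ and $\|\Delta\|\le\nu^2$.
Suppose that $W+W^\top\succeq-2\nu I$, $\|W-W^\top\|\le2\nu$, and $\|W\|\le M$, where $M\ge(5\nu)^4$. Then
\[
 m-\frac pM\ge V-\Big(25\eps\nu^3+\frac{13\nu^2+2/\eps}{M^{1/4}}\Big)n .
\]
\end{lemma}

\begin{proof}
Put $b_j=e_j^\top We_j$. Then
\[
 m-p/M-V=\sum_jf_j\big(\eps g_jb_j-a_j^2/M\big).
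\]
Since $\sum_jf_j=n$, it suffices to bound each bracket. Drop the index and let $\phi=\sqrt f$.

Suppose first that $\phi\ge5\nu$. We have
\[
 (W^\top+\phi I)(W-\phi I)e=\Delta e+\phi(W-W^\top)e .
\]
The symmetric part of $W^\top+\phi I$ is at least $(\phi/2)I$.
Hence $|(W-\phi I)e|\le2\nu^2/\phi+4\nu\le5\nu$.
From $2\phi b=a^2+\phi^2-|(W-\phi I)e|^2$ we obtain
\[
 b\ge0,\qquad b\ge a-13\nu^2/\phi .
\]
If instead $\phi<5\nu$, then $b\ge-\nu$ and $g\le25\nu^2$.
So $\eps gb\ge-25\eps\nu^3$ in every case.

If $f\le\sqrt M$, then $a^2/M\le2/\sqrt M$, and the required bound follows.
If $f>\sqrt M$, then $\phi\ge5\nu$, $0\le b\le a\le\min(2\phi,M)$, and $\eps g\ge1-1/(\eps f)$. Hence
\[
 \eps gb-\frac{a^2}M\ge b-\frac2{\eps\phi}-a\ge-\frac{13\nu^2+2/\eps}{M^{1/4}} .\qedhere
\]
\end{proof}

\section{Missing proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
The derivative of the integrand of $G$ with respect to $(\Psi,\Phi)$ is bounded by
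$C(|x|^2/|\Psi x|^2+|x'|^2/|\Phi x'|^2)$.
The mean of this bound is locally bounded on $\mathcal U$, because the third singular values of $\Psi$ and $\Phi$ are locally bounded below.
Integrating along segments shows that $G$ is locally Lipschitz and equals $-\nabla_\Psi\Lcos$.

Next, $\ip G\Psi=\E[\omega^\top(I-\omega\omega^\top)z(x')]=0$.
The matrix $G$ is positively homogeneous of degree $-1$ in $\Psi$ and of degree $0$ in the target $\Phi$.
Thus $G=e^{2\rho t}\bar G$, which gives \eqref{eq:rescaled}.
Under \eqref{eq:rescaled}, both squared norms have derivative $(2h/r)\ip{\bar G}{\bar W\bar\Phi}=0$.
Both $\bar W^\top\bar W$ and $\bar\Phi\bar\Phi^\top$ have derivative $(h/r)(\bar W^\top\bar G\bar\Phi^\top+\bar\Phi\bar G^\top\bar W)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $S=W^\top W$.
As functions of the standard normal entries, $\|W\|$, $\fro W$, and $(\tr S^2)^{1/4}$ are $h^{-1/2}$-Lipschitz.
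Likewise $\|\Phi\|$, $\fro\Phi$, and, for fixed $W$, $\fro{W\Phi}/\|W\|$ are $d^{-1/2}$-Lipschitz.
We have $\E\tr S=\E\tr F=h$, $\E\tr S^2=2h+1$, and $\E[\tr(SF)\mid W]=\tr S$.
By concentration, the following hold with probability at least $1-Ce^{-h/C}$:
$\|W\|^2\le4.1$, $\|\Phi\|\le1+2/\sqrt\alpha$, and
\[
 h^{-1}\big(\tr S,\ \tr F,\ \tr(SF),\ \tr S^2\big)\ \text{ is within $10^{-3}$ of $(1,1,1,2)$ in each coordinate.}
\]
In particular, $\fro\Psi^2=\tr(SF)\ge h/K$.
Since $\Delta\preceq S$, monotonicity of eigenvalues gives $\fro{\Delta_+}^2\le\tr S^2\le2.001h$.
For $B=4.1I-S\succeq0$ we have $\fro B^2\le10.62h$ and
\[
 \ip{\Delta_-}B\ge\ip{-\Delta}B=4.1(\tr F-\tr S)+\tr S^2-\tr(SF)\ge0.98h .
\]
Hence $\fro{\Delta_-}^2\ge0.09h$, and both conditions on $\Delta$ hold.
Given $\Phi$ with $\|\Phi\|\le K$, the variable $\ip\Psi\Phi=\tr(WF)$ is centered Gaussian with variance $\fro F^2/h\le K^4$.
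It is below $-K\sqrt h$ with probability at most $e^{-h/(2K^2)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Regard $\Psi$ and $\Phi$ as independent matrices. By homogeneity we may assume $n=p=1$.
Fix $Z$ with $\fro Z=1$. Then $\ip GZ=\ip\varphi{T_rz}_{L^2}$, where
\[
 \varphi(x)=\frac{Zx}{|\Psi x|}-\frac{\ip{Zx}{\Psi x}}{|\Psi x|^3}\,\Psi x .
\]
For $A\in\{Z,\Phi,\Psi\}$ and $B\in\{\Phi,\Psi\}$, the form $\ip{Ax}{Bx}$ has mean $\ip AB$ and variance at most $2\fro{A^\top B}^2\le2\eta^2$.
So Lemma~\ref{lem:taylor} applies to these forms.
With H\"older's inequality, it shows that $\varphi$, $z$, and $\omega$ are within $C\eta$ in $L^2$ of the linear maps
$(Z-\ip Z\Psi\Psi)x$, $\Phi x$, and $\Psi x$, respectively.

All these functions are odd.
The operator $T_r-rI$ is self-adjoint, annihilates linear maps, and has norm at most $r$ on odd functions. Therefore
\[
 |\ip\varphi{(T_r-rI)z}_{L^2}|+|\ip\omega{(T_r-rI)z}_{L^2}|\le Cr\eta^2 .
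\]
The last assertion of Lemma~\ref{lem:taylor} gives $\ip\omega z_{L^2}=\kappa+O(\eta^2)$ and
\[
 \ip\varphi z_{L^2}=\E\left[\frac{\ip{Zx}{\Phi x}}{|\Psi x||\Phi x|}-\frac{\ip{Zx}{\Psi x}\ip{\Psi x}{\Phi x}}{|\Psi x|^3|\Phi x|}\right]
 =\ip Z{\Phi-\kappa\Psi}+O(\eta^2).
\]
This proves the estimate for $\Gap$, and the supremum over $Z$ proves the estimate for $G$.
Finally, for a unit vector $u$,
\[
 \E(u^\top z)^2\le\big(\E(u^\top\Phi x)^4\big)^{1/2}\big(\E|\Phi x|^{-4}\big)^{1/2}\le C\eta^2 .
\]
The same argument applies to $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
Let $D=\|\Delta\|$ and $J=I-\lambda W$. In addition to \eqref{eq:basis}, put
\[
 u_j=QW^\top Je_j,\qquad \zeta_j=|Je_j|,\qquad y_j=|\lambda|a_j/\sqrt\eps .
\]

\emph{Step 1: an identity.}
We have $\mathcal DW=JF$, $\mathcal DF=W^\top JF+FJ^\top W$, and $\mathcal D\Gamma=Q(\mathcal DF)Q$. Hence
\[
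 \mathcal DV=\tr(JF\Gamma)+\tr\big((W+W^\top)QW^\top J\Gamma\big)
 =\sum_jg_j\big[f_j\,e_j^\top Je_j+\ip{(W+W^\top)e_j}{u_j}\big].
\]
From $e_j=Je_j+\lambda We_j$ we get
\[
 e_j^\top Je_j=\zeta_j^2+\lambda\ip{We_j}{Je_j},\qquad W^\top e_j=Q^{-1}u_j+\lambda W^\top We_j .
\]
The definition of $\lambda$ gives $\sum_jf_j\ip{We_j}{Je_j}=m-\lambda p=0$.
Since $f_jg_j=(f_j-g_j)/\eps$, it follows that
\[
 \lambda\sum_jf_jg_j\ip{We_j}{Je_j}=-\frac\lambda\eps(V-\lambda p_\eps).
\]
Combining these formulas,
\begin{equation}\label{eq:identity}
\begin{gathered}
 \mathcal DV=\sum_jg_jT_j-\frac\lambda\eps V,\\
 T_j=f_j\zeta_j^2+y_j^2+u_j^\top Q^{-1}u_j+\ip{We_j}{u_j}+\lambda\ip{We_j}{Wu_j}.
\end{gathered}
\end{equation}

\emph{Step 2: one eigenvector.}
Drop the index. We have
\[
 u^\top Q^{-1}u=|u|^2-\eps u^\top\Delta u+\eps|Wu|^2\ge\tfrac{15}{16}|u|^2+\eps|Wu|^2,
\]
and $\eps|Wu|^2+\lambda\ip{We}{Wu}\ge-y^2/4$. Together with $e=Je+\lambda We$, this gives
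\begin{equation}\label{eq:T}
 T\ge f\zeta^2+\tfrac34y^2+\tfrac{15}{16}|u|^2-a|u|,\qquad 1\le\zeta+\sqrt\eps\,y .
\end{equation}
Let $B=\Delta_-+\frac15\Delta_+$ and $\beta=e^\top Be$. We claim that
\begin{equation}\label{eq:claim}
 g\big(T-\tfrac14y^2\big)\ge\tfrac85\,g\,e^\top\Delta_-e-\tfrac23\beta^2 .
\end{equation}

Suppose $\eps f\le1/28$.
The second inequality in \eqref{eq:T} gives $1\le\frac{15}{14}\zeta^2+15\eps y^2$, so $f\zeta^2\ge\frac{14}{15}f-\frac12y^2$.
Also $\frac{15}{16}|u|^2-a|u|\ge-\frac4{15}a^2=-\frac4{15}(f+\delta)$.
Hence $T-y^2/4\ge\frac23g-\frac4{15}\delta$.
Multiply by $g$, and use $g^2\ge2g\beta-\beta^2$ and $\frac43B-\frac4{15}\Delta=\frac85\Delta_-$.
This gives \eqref{eq:claim}.

Suppose $\eps f>1/28$. We have
\[
 \|WQ\|^2=\|Q(F+\Delta)Q\|\le\frac1{4\eps}+D\le\frac{0.36}\eps,
\]
so $|u|\le0.6\,\zeta/\sqrt\eps$. By \eqref{eq:T},
\[
 a|u|\le a|u|(\zeta+\sqrt\eps\,y)\le a\zeta|u|+0.6\,a\zeta y
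 \le\tfrac{15}{16}|u|^2+\big(\tfrac4{15}+0.3\big)a^2\zeta^2+0.3\,y^2 .
\]
Moreover, $a^2\le f+D\le(1+28\eps D)f\le1.2f$. Therefore
\[
 T-\tfrac14y^2\ge\tfrac15(f\zeta^2+y^2)\ge\frac15\cdot\frac{(\zeta+\sqrt\eps\,y)^2}{1/f+\eps}\ge\frac g5 .
\]
Here $g\ge1/(29\eps)\ge8D$, so \eqref{eq:claim} holds again.

\emph{Step 3: summation.}
We have $\sum_j\beta_j^2\le\fro B^2\le2\fro{\Delta_-}^2$.
Since $F\succeq-\Delta$, we have $Q\preceq(I-\eps\Delta)^{-1}$.
Hence $\Gamma=(I-Q)/\eps\succeq-\Delta(I-\eps\Delta)^{-1}$, and so $\tr(\Gamma\Delta_-)\ge\fro{\Delta_-}^2/(1+\eps D)$.
Summing \eqref{eq:claim} and using \eqref{eq:identity},
\[
 \mathcal DV\ge\Big(\frac{1.6}{1.004}-\frac43\Big)\fro{\Delta_-}^2+\frac{\lambda^2p_\eps}{4\eps}-\frac{\lambda V}\eps
 \ge\frac14\fro{\Delta_-}^2-\frac{V^2}{\eps p_\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
\emph{Choice of constants.}
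Take $\gamma$ and $\Lambda$ from Lemma~\ref{lem:p}, and set
\[
 \nu=2K,\qquad L_0=5K^2(1+2K\Lambda)+1,\qquad v=\sqrt{\eps\gamma/(8K)} .
\]
Since $v$ is proportional to $\sqrt\eps$, we can fix $\eps=\eps(K)$ so small that
\[
 \eps K^2\le1/250,\qquad 800\,\eps K^5\le v,\qquad 32vL_0\le1 .
\]
Then fix $M\ge(5\nu)^4$ so large that
\[
 \frac{K^2(13\nu^2+2/\eps)}{M^{1/4}}\le\frac v4,\qquad \frac{v(M^2-K^2)}{2K^2M}\ge2K^2+1 .
\]
All constants below depend only on $K$, and $h_0$ is chosen last.

While $\|W\|\le M$, we have $\|F\|\le M^2+K^2$, and Lemma~\ref{lem:p} gives $\eta^2\le C/h$.
The trajectory then lies in a compact subset of $\mathcal U$, and $\fro\Xi\le C/\sqrt h$ by Lemma~\ref{lem:grad}.
The terms containing $\Xi$ contribute at most $C/\sqrt h$ to $\|W'\|$, and at most $C\sqrt h\,\fro\Xi\le C$ to $|V'|$.
By Lemmas~\ref{lem:riccati} and~\ref{lem:p},
\begin{equation}\label{eq:push}
 V'\ge\frac h{4K}-\frac{v^2h}{\eps\gamma}-C\ge\frac h{16K}
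 \qquad\text{whenever }\|W\|\le M\text{ and }|V|\le vh .
\end{equation}

\emph{Entering the region.}
While $\|W\|\le2K$, we have $\|W'\|\le L_0$. So $\|W\|\le2K$ on $[0,K/L_0]$. Initially,
\[
 V=m-\eps\tr(WF\Gamma)\ge-K\sqrt h-\eps K^5h>-vh .
\]
By \eqref{eq:push}, there is $s_1\le32Kv\le K/L_0\le1$ with $V(s_1)\ge vh$.
At time $s_1$ the trajectory belongs to the closed region defined by
\[
 \text{(a) } V\ge vh,\qquad
 \text{(b) } \vartheta W+(\vartheta W)^*\preceq2\nu I\ \text{ for }\vartheta\in\{-1,\mathrm i\},\qquad
 \text{(c) } \|W\|\le M .
\]
Condition (b) says that $W+W^\top\succeq-2\nu I$ and $\|W-W^\top\|\le2\nu$.
In this region, Lemma~\ref{lem:static} and the choice of constants give $m-p/M\ge vh/2$.
Since $p\le M^2K^2h$,
\begin{equation}\label{eq:lambda}
 \lambda\ge\frac1M+\frac v{2K^2M^2}.
\end{equation}

\emph{Staying in the region.}
We show that each constraint moves strictly inward whenever it is active.
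Recall that the right derivative of a largest eigenvalue is the maximum of the derivative of the quadratic form over the top unit eigenvectors.
The analogous formula holds for the largest singular value.

For (a), the claim is \eqref{eq:push}.

For (b), put $A=\vartheta W$, so that
\[
 A'=\vartheta F-\lambda A(A^*A-\Delta)+\vartheta\Xi\Phi^\top .
\]
Let $y$ be a unit vector with $(A+A^*)y=2\nu y$.
We have $\operatorname{Re}\vartheta\le0$ and $F\succeq0$.
Lemma~\ref{lem:range} and \eqref{eq:lambda} therefore give
\[
 \operatorname{Re}\,y^*A'y\le-6K^3/M+C/\sqrt h<0 .
\]

For (c), let $e,u$ be unit vectors with $We=Mu$ and $W^\top u=Me$.
Then $Fe=M^2e-\Delta e$, and \eqref{eq:lambda} gives
\[
 u^\top W'e\le(M^2+K^2)-\lambda M(M^2-K^2)+\frac C{\sqrt h}
 \le2K^2-\frac{v(M^2-K^2)}{2K^2M}+\frac C{\sqrt h}<0 .
\]

Hence the trajectory has no first exit time from the region.
It stays in a compact subset of $\mathcal U$, so it exists for all $s$.
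\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:trap} and Lemma~\ref{lem:p}, we have $h/C\le n,p\le Ch$ and $\eta^2\le C/h$ at all times.
Thus $1/C\le ds/d\tau\le C$, and the solution exists for all $\tau$ and hence for all $t$.
Part (i) follows from Lemma~\ref{lem:grad}.

For $s\ge1$ we have $\kappa=\lambda\sqrt{p/n}\ge1/C$.
Since $|\Lcos+r\kappa|\le Cr/h$, part (ii) follows.

For (iii), recall that $R+\Xi$ is orthogonal to $\Psi$ and that $\Phi=R+\lambda\Psi$. Hence
\[
 (\tr W)'=\ip{R+\Xi}\Phi=\ip{R+\Xi}R\ge\tfrac12\fro R^2-\tfrac12\fro\Xi^2\ge\frac n2(1-\kappa^2)-\frac Ch .
\]
Also $|\tr W|\le\sqrt h\,\fro W\le Kh$.
Integrating over any interval $\mathcal I$ and dividing by $n/2$ gives
\[
 \int_{\mathcal I}(1-\kappa^2)\,ds\le C\big(1+|\mathcal I|/h^2\big).
\]
By Lemma~\ref{lem:grad}, $(\Gap-C/h)_+\le1-\kappa$.
This is at most $1-\kappa^2$ for $s\ge1$, and at most $2$ for $s\le1$.
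Changing variables from $s$ to $\tau$ proves (iii).
The last assertion follows from Lemma~\ref{lem:init}, since admissibility does not involve $\sigma$ or $\rho$.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:optimal}]
Let $\varphi\in\{z,\omega\}$, and let $Ax$ be its Hermite component of degree one. Then
\[
 \fro A^2=\E\ip{\varphi(x)}{Ax}\le\E|Ax|\le\sqrt{\mu_h}\,\fro A .
\]
The last step holds because $\E|Ax|$ is a symmetric concave function of the $h$ eigenvalues of $AA^\top$.
Since $\varphi$ is odd and has norm one, $\ip\varphi{T_r\varphi}_{L^2}\le r\mu_h+r^3(1-\mu_h)$.
Cauchy--Schwarz for the positive operator $T_r$ gives the same bound for $-\Lcos=\ip\omega{T_rz}_{L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:water}]
\emph{Step 1: reduction to eigenvalues.}
After orthogonal changes of basis in $\Rbb^h$ and $\Rbb^d$, both $W(0)$ and the rectangular matrix $\Phi(0)$ are diagonal.
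For such parameters, flipping the sign of one pair $(x_k,x_k')$ shows that $G$ is diagonal.
By uniqueness of solutions, the parameters stay diagonal.
Reading off the diagonal of $G$ and using \eqref{eq:xi},
\begin{equation}\label{eq:diag}
 w_j'=f_j(1-\lambda w_j+\xi_j),\qquad f_j'=2w_jw_j',\qquad w_j^2=f_j+\delta_j .
\end{equation}
If $f_j(0)=0$, the mode does not move. Otherwise $f_j>0$ at all finite times.
By Proposition~\ref{prop:trap} and Lemma~\ref{lem:xi}, $|\xi_j|\le C/h\le1/2$.
Put $\underline w=1/(4\Lambda)$.
For $s\ge1$ we have $1/M\le\lambda\le\Lambda$, so
\begin{equation}\label{eq:up}
 w_j\le\underline w\quad\Longrightarrow\quad w_j'\ge f_j/4 .
\end{equation}

Suppose $j\notin\mathcal A$ and $f_j(0)>0$.
Then $\delta_j\ge0$, so $w_j$ never vanishes and stays negative.
By \eqref{eq:up}, $w_j$ converges, $\int f_j\,ds<\infty$, and $f_j\to0$.
Thus $\ell(s)=\sum_{j\notin\mathcal A}f_j(s)$ is integrable and tends to zero.

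Suppose $j\in\mathcal A$.
Either $\delta_j<0$ and $f_j\ge-\delta_j$, or $w_j$ stays positive and, for $s\ge1$, $f_j$ increases while $w_j\le\underline w$.
In both cases \eqref{eq:up} shows that $w_j\ge\underline w$ for all large $s$.

\emph{Step 2: a monotone map.}
From now on, write $f=(f_j)_{j\in\mathcal A}$. For large $s$ it lies in the box
\[
 \mathcal B=\{f:\ f_j\ge0,\ \underline w^2\le f_j+\delta_j\le M^2\}.
\]
Below, $n$ is the conserved value $\fro{\Phi(0)}^2$.
For $f\in\mathcal B$ with $\sum_jf_j\ge n/2$, define $\pi_j(f)=(1+\xi_j)/w_j$.
Here $w_i=\sqrt{f_i+\delta_i}$ for $i\in\mathcal A$, and $f_i=0$ for $i\notin\mathcal A$, so the remaining $w_i$ play no role.
These states have $p\ge\underline w^2n/2$, so Lemma~\ref{lem:xi} applies with $L=L(K)$.
Along a segment with direction $\theta$,
\[
 \sum_j\theta_j\dot\pi_j=-\sum_j\frac{(1+\xi_j)\theta_j^2}{2w_j^3}+\sum_j\frac{\theta_j\dot\xi_j}{w_j}
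 \le-\frac{|\theta|^2}{4M^3}+\frac Ch\|\theta\|_1\|\theta\|_\infty\le-\frac{|\theta|^2}{8M^3},
\]
because $\|\theta\|_1\|\theta\|_\infty\le\sqrt h\,|\theta|^2$ and $h$ is large. Hence
\begin{equation}\label{eq:mono}
 \ip{f-\tilde f}{\pi(f)-\pi(\tilde f)}\le-|f-\tilde f|^2/(8M^3).
\end{equation}

The polytope $\mathcal P=\mathcal B\cap\{\sum_jf_j=n\}$ is nonempty, since it contains every limit point of $f(s)$.
By Brouwer's theorem, the map $f\mapsto\operatorname{proj}_{\mathcal P}(f+\pi(f))$ has a fixed point $f^*$.
This point maximizes $\ip{\pi(f^*)}\cdot$ over $\mathcal P$.
Linear programming duality gives $\lambda^*\in\Rbb$ with
\begin{equation}\label{eq:vi}
 \ip{\pi(f^*)-\lambda^*\mathbf 1}{f-f^*}\le0\qquad\text{for all }f\in\mathcal B .
\end{equation}

\emph{Step 3: convergence.}
In this step, implied constants may depend on $h$.
By \eqref{eq:diag} and the derivative bound in Lemma~\ref{lem:xi}, for large $s$,
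\[
 f_j'=2f_j(f_j+\delta_j)\big(\pi_j(f)-\lambda+O(\ell)\big),\qquad j\in\mathcal A .
\]
The function
\[
 U=\sum_{j\in\mathcal A}\int_{f_j^*}^{f_j}\frac{y-f_j^*}{2y(y+\delta_j)}\,dy
\]
is finite and nonnegative at these times.
Using \eqref{eq:mono}, \eqref{eq:vi}, and $\sum_{j\in\mathcal A}(f_j-f_j^*)=-\ell$, we obtain
\[
 U'=\ip{f-f^*}{\pi(f)-\lambda\mathbf 1}+O(\ell)\le-\frac{|f-f^*|^2}{8M^3}+O(\ell).
\]
Thus $\int|f-f^*|^2ds<\infty$. Since $f'$ is bounded, $f\to f^*$.
The diagonal entries of $\Phi$ keep their signs, so $(\Phi,W)$ converges.
The limit lies in $\mathcal U$, so it is an equilibrium of \eqref{eq:rescaled}, an equation that does not contain $\rho$.
Letting $\tau_2\to\infty$ in Theorem~\ref{thm:main}(iii) gives $\Gap\le C/h$ at the limit.

\emph{Step 4: the limit.}
For $j\in\mathcal A$, let $c_j>0$ be the limit of $(1+\xi_j)/\lambda$.
These numbers are bounded by $2M$ and differ from one another by at most $C/h$.
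If $f_j^*>0$, then \eqref{eq:diag} forces $w_j^*=c_j$.
If $f_j^*=0$, then $w_j^*\ge c_j$, since otherwise $f_j$ would eventually increase.
In both cases $f_j^*=(c_j^2-\delta_j)_+$.

The function $c\mapsto\sum_{j\in\mathcal A}(c^2-\delta_j)_+$ is continuous and nondecreasing on $(0,\infty)$, and it is strictly increasing where it is positive.
Since $\sum_jf_j^*=n$, it takes the value $n$ at a unique $c$, and $c\in[\min_jc_j,\max_jc_j]$.
Hence $|c_j-c|\le C/h$, which gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l2}]
In the original parameters, the L2 flow is $\dot W=(I-W/r)F-\rho W$ and $\dot\Phi=W^\top(I-W/r)\Phi-\rho\Phi$.
After rescaling by $e^{\rho t}$, it reads
\[
 \dot W=e^{-\rho t}(I-e^{-\rho t}W/r)F,\qquad \dot\Phi=e^{-\rho t}W^\top(I-e^{-\rho t}W/r)\Phi .
\]
While $\|W\|,\|\Phi\|\le2K$, both velocities have spectral norm at most $12K^3e^{-\rho t}/r$.
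If $r\rho$ is large enough, each matrix therefore moves by at most $12K^3/(r\rho)<K$ over all time.
Then $\Phi$ and $\Psi$ move by at most $C\sqrt h/(r\rho)$ in Frobenius norm, while their initial Frobenius norms are at least $\sqrt h/C$.
Hence $|\kappa(t)-\kappa(0)|\le C/(r\rho)$ and $\eta^2\le C/h$.
Lemma~\ref{lem:grad} completes the proof.
\end{proof}

\end{document}
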